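# SEGMENTS SUFFICE: A CORRECTION AND A SHORT PROOF IN NONPARAMETRIC GENERICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stinchcombe (2002, Theorem 3.1) asserts that a prevalent set of priors update erratically. The setting has i.i.d. data in an infinite, locally compact, complete separable metric space, and priors on the continuous densities with respect to a full support, σ-finite measure $\lambda$.

The assertion is false. In that setting, the erratic priors are finitely shy for every true distribution. If the true distribution has a $\lambda$-density, a finitely prevalent set of priors are consistent. If it does not, Bayes' formula eventually has an infinite denominator for a finitely prevalent set of priors.

The same paper's Theorem 4.1, on approximation by compactly generated cones in an infinite dimensional Banach space, is true. It is given a short, self-contained proof, with "shy" strengthened to "finitely shy."

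## 1. Introduction

A prior may or may not learn the distribution generating the data. A regression function may or may not be approximable at a prescribed rate. Stinchcombe (2002) asks which alternative is typical when typical means prevalent. Results from that paper are cited here with the prefix S.

Its leading result, Theorem S3.1, says that Bayesian updating is typically erratic. Its second, Theorem S4.1, says that approximability at any given rate is atypical. Do they have simple proofs? The answers are as follows.

1. Theorem S3.1 has no proof, because it is false. It already fails for integer-valued data, where all of the paper's technical hypotheses hold.
2. The opposite statement has a short proof. Among the priors considered there, the erratic ones are finitely shy. When the true distribution has a density with respect to the reference measure, the consistent ones are finitely prevalent.
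3. Theorem S4.1 holds in its full Banach space generality. Its proof needs only one geometric series and the Borel–Cantelli lemma.

In each case, shyness is witnessed by the uniform distribution on a single line segment. The paper's results on instrumental regressions and specification tests are not examined here.

Section 2 gives the definitions and two elementary criteria. Section 3 treats Bayesian updating and Section 4 treats rates of approximation. These two sections can be read separately, and each discusses the earlier work it draws on. The proofs come last, and none of them relies on a result of Stinchcombe (2002).

## 2. Criteria for Smallness

Let $\mathfrak X$ be a topological vector space and $C\subset\mathfrak X$ a universally measurable convex set.

**2.a. Shyness.** The following notions are due to Christensen (1974) and Hunt, Sauer, and Yorke (1992) when $C=\mathfrak X$, and to Anderson and Zame (2001) in general. They are the ones used in Definitions S2.2 and S2.4.

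**Definition 2.1.** *A probability $\eta$ is **transverse** to a universally measurable $S\subset C$ if $\eta(S+x)=0$ for all $x\in\mathfrak X$.*

*The set $S$ is **shy** in $C$ if, for all $c\in C$, all neighborhoods $U$ of $c$, and all $\epsilon\in(0,1)$, some compactly supported probability carried by $U\cap[\epsilon C+(1-\epsilon)c]$ is transverse to $S$. It is **finitely shy** if some probability on $C$ that is an affine image of the uniform distribution on a finite dimensional cube is transverse to $S$.*

*Subsets of (finitely) shy sets are (finitely) shy. Their complements in $C$ are (**finitely**) **prevalent**.*

Anderson and Zame also require $C$ to be topologically complete. The two criteria below hold with or without this requirement.

**2.b. Segments and shrunken copies.** The first criterion is the standard way of proving shyness. The second is a way of disproving it.

**Lemma 2.1.** *Let $S\subset C$ be universally measurable, and let $a\ne b$ belong to $C$. If every line with direction $b-a$ meets $S$ in a set of length zero, then $S$ is finitely shy and shy in $C$.*

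**Lemma 2.2.** *If $\frac12C+\frac12a\subset S\subset C$ for some $a\in C$, then $S$ is not shy in $C$.*

## 3. The Prevalence of Consistent Updating

Freedman (1965) showed that, for integer-valued data, a Baire large set of pairs of priors and true distributions update erratically. Theorem S3.1 asserts a measure theoretic analogue.

**3.a. Overview for integer-valued data.** Let $\theta$ be a full support distribution on $\mathbb N$. Let $\mathbb M$ be the set of priors that give every finite history positive probability. This is a convex $G_\delta$ in $\Delta(\Delta(\mathbb N))$, so it is topologically complete.

**Example 3.1.** *Every prior with an atom at $\theta$ is consistent at $\theta$. This is a consequence of Doob (1949), and it is also the case $f_n\equiv p$ of the proof of Theorem 3.1(a) below. The consistent priors therefore contain $\frac12\mathbb M+\frac12\delta_\theta$. By Lemma 2.2 they are not shy, so the erratic priors are not prevalent.*

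This already refutes Theorem S3.1. The next subsection determines what is true in that theorem's general setting.

**3.b. The general result.** Let $X$ be an infinite, locally compact, complete separable metric space, and let $\lambda$ be a σ-finite Borel measure on $X$ with full support. Spaces of probabilities carry the weak\* topology.

Let $D$ be the set of continuous probability densities with respect to $\lambda$. Identify $f\in D$ with the probability $\theta_f=f\,d\lambda$. For a history $h^t=(x_1,\dots,x_t)$, any density $f$, and a prior $\mu\in\Delta(D)$, put

$$
f(h^t)=\prod_{i\le t}f(x_i),\qquad m_\mu(h^t)=\int_D f(h^t)\,d\mu(f).
$$

The set of priors under study, written $\mathbb M^\lambda_B$ in Stinchcombe (2002), is

$$
\mathbb M=\{\mu\in\Delta(D): m_\mu(h^t)>0\text{ for every history }h^t\}.
$$

It is a convex subset of the vector space of finite signed measures on $\Delta(X)$, and is assumed to be non-empty. Whenever $m_\mu(h^t)<\infty$, the posterior is

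$$
\mu(A\mid h^t)=\frac{1}{m_\mu(h^t)}\int_{A\cap D}f(h^t)\,d\mu(f).\tag{1}
$$

**Definition 3.1.** *Let the data be i.i.d. with law $\theta$, and let $\mu\in\mathbb M$ be a prior whose posteriors (1) are almost surely defined.*

- *The prior is **consistent**, written $\mu\in\mathrm{Cons}(\theta)$, if $\mu(\cdot\mid h^t)\to\delta_\theta$ almost surely.*
- *It is **erratic**, written $\mu\in\mathrm{err}(\theta)$, if $\limsup_t\mu(G\mid h^t)=1$ almost surely for every non-empty open $G\subset\Delta(X)$.*

No prior is both, as one sees by taking $G$ with $\theta\notin\overline G$. Theorem S3.1 claims that $\mathrm{err}(\theta)$ is prevalent in $\mathbb M$ whenever $\theta$ has full support.

**Theorem 3.1.** *Under the assumptions of this subsection, let $\theta\in\Delta(X)$.*

*(a) If $\theta\ll\lambda$, then $\mathrm{Cons}(\theta)$ is finitely prevalent in $\mathbb M$.*

*(b) If $\theta\not\ll\lambda$, then for a finitely prevalent set of $\mu\in\mathbb M$, almost surely $m_\mu(h^t)=\infty$ for all large $t$.*

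*In both cases, $\mathrm{err}(\theta)$ is finitely shy and is not prevalent.*

The reason is that a prevalent set of priors contain a small multiple of any one given prior.

**Lemma 3.1.** *For each $\nu\in\mathbb M$, the set*

$$
P_\nu=\{\mu\in\mathbb M:\mu\ge a\nu\text{ for some }a>0\}
$$

*is finitely prevalent and is not shy in $\mathbb M$.*

It remains only to find one $\nu$ that forces the required behavior on all of $P_\nu$.

**3.c. Comments.** Step 2 of the proof of Theorem S3.1 rests on Lemma S2.3, according to which a closed convex set with empty relative interior is finitely shy. That lemma is false.

**Example 3.2.** *In the setting of Example 3.1, let $F=\{\mu\in\mathbb M:\mu(\{\theta\})\ge\frac12\}$. This set is convex, and it is relatively closed by the portmanteau theorem. It has empty relative interior, since the atom at $\theta$ can be moved to an arbitrarily close full support $\theta'\neq\theta$. But $F\supset\frac12\mathbb M+\frac12\delta_\theta$, so $F$ is not shy. Since finitely shy sets are shy (Anderson and Zame 2001), it is not finitely shy either.*

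The corresponding phenomenon in Banach spaces is known. Matoušková and Stegall (1996) found, in every separable non-reflexive Banach space, a closed convex set with empty interior that contains a translate of each compact set.

Lemma 3.1 is a variant of the argument by which Heifetz and Neeman (2006) show that proper faces of convex families of priors are shy. The consistency argument for part (a) is the testing method of Schwartz (1965). Her Kullback–Leibler condition is replaced by a subexponential lower bound on the marginal likelihood, as in Barron (1988). The contribution here is to combine these ideas and so reverse Theorem S3.1.

**3.d. Interpretational issues.** Part (b) reflects a defect of formula (1) at distributions without densities. Part (a) involves no such defect, because $m_\mu$ is finite $\lambda^t$-almost everywhere for every prior.

Part (a) should not reassure the user of any particular prior. The prevalent set depends on $\theta$. Moreover, Lemma 3.1 with $\nu$ a point mass shows that the non-atomic priors form a shy set.

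## 4. Rates of Approximation

In this section, $\mathfrak X$ is an infinite dimensional Banach space, $d$ is the norm distance, and $B(0,r)$ is an open ball. The set $[A_n\text{ i.o.}]$ consists of the points lying in infinitely many $A_n$.

**4.a. Cones and flat sets.** A **compactly generated two-way cone** is a set $\mathbb R\cdot K$, where $K$ is a compact subset of the unit sphere. A set is **approximately flat** if, for each $\epsilon>0$, it is contained in $W+B(0,\epsilon)$ for some finite dimensional subspace $W$. Both terms are Stinchcombe's.

Finite unions of approximately flat sets are approximately flat, as one sees by adding the subspaces. A bounded subset of $\mathbb R\cdot K$ lies in a compact set $[-R,R]\cdot K$. It is therefore approximately flat, with $W$ the span of a finite $\epsilon$-net.

**Theorem 4.1.** *Let $r_n>0$ and $r_n\to0$. Let $C_n$ be subsets of $\mathfrak X$ whose bounded subsets are approximately flat, for instance compactly generated two-way cones. Then there is a $v\ne0$ such that every line with direction $v$ meets*

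$$
S=[C_n+B(0,r_n)\text{ i.o.}]
$$

*in a set of length zero. In particular, $S$ is finitely shy.*

This contains Theorem S4.1. Applying it with $\sqrt{r_n}$ in place of $r_n$ shows that $d(f,C_n)/r_n\to\infty$ for a finitely prevalent set of targets $f$.

**4.b. Comments.** The original proof uses a compactness lemma for cones, the closure of the shy sets under countable unions, and Lemma S2.2. The last of these carries the difficulty, and is quoted from Stinchcombe (2001) without proof. The argument below needs none of the three, and it proves the Banach space case of Lemma S2.2 as well. I have not compared it with the proof printed in Stinchcombe (2001), and claim no priority for its individual steps.

Grouping indices into blocks and applying the Borel–Cantelli lemma also appears in Fishman, Simmons, and Urbański (2013, Theorem 3.1), for approximation from lattices. Their transverse measure is an infinite convolution. In the present problem, one fixed vector can serve for all the blocks at once. Its construction is the familiar series from proofs of the lethargy theorem of Bernstein (1938).

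**4.c. Interpretational issues.** The theorem concerns only the deterministic approximation error. Whether a particular estimator takes its values in sets $C_n$ of the required kind must be checked separately.

## 5. Concluding Remarks

*Bayesian updating:* Freedman's category theorem is unaffected, but it does not carry over to prevalence. For integer-valued data, the two notions of genericity give opposite answers. Category permits small atoms to be moved, while prevalence permits small atoms to be added.

*Approximation:* Under the hypotheses of Theorem 4.1, slow approximation is typical in a very concrete sense. There is one function $v$ such that, for every target $f$ and almost every $s\in\mathbb R$, the target $f+sv$ is approximated more slowly than the given rate.

## 7. Proofs

**Proof of Lemma 2.1:** The uniform distribution on any non-degenerate segment with direction $b-a$ is transverse to $S$. The segment $[a,b]$ gives finite shyness. Given $c$, $U$, and $\epsilon$, the segment $\delta[a,b]+(1-\delta)c$ lies in $U\cap[\epsilon C+(1-\epsilon)c]$ for small $\delta>0$. This gives shyness. ∎

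**Proof of Lemma 2.2:** Take $c=a$ and $\epsilon=\frac12$ in Definition 2.1. A probability carried by $\frac12C+\frac12a$ gives mass one to every universally measurable superset of $S$, so it is transverse to none of them. ∎

**Routine facts about $D$.** The following are used in the next two proofs.

1. *The measure $\lambda$ is locally finite, hence Radon.* Since $\mathbb M\ne\emptyset$, each $x$ has an $f\in D$ with $f(x)>0$. The neighborhood $\{f>f(x)/2\}$ of $x$ has finite measure.

2. *There are uncountably many strictly positive densities in $D$.* Countably many open sets $\{f_n>0\}$, with $f_n\in D$, cover $X$. Normalizing $\sum_n2^{-n}\min\{f_n,1\}$ gives a strictly positive $g\in D$. Normalizing $g(1+s\varphi)$, for $s\in[0,1]$ and a fixed non-constant continuous $\varphi:X\to[0,1]$, gives uncountably many.

3. *They are $L^1(\lambda)$-dense among all densities.* Approximate a density by a non-negative continuous function of compact support, add a small multiple of $g$, and normalize.

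4. *Measurability.* The set $D$ is Borel in the Polish space $C(X)$, on which evaluation is jointly continuous. The map $f\mapsto\theta_f$ is injective, and it is continuous by Scheffé's lemma. By the Lusin–Souslin theorem, it is a Borel isomorphism onto a Borel subset of $\Delta(X)$. Hence $m_\mu(h^t)$ is jointly Borel in $(\mu,h^t)$. Thus $\mathbb M$ is co-analytic, and so universally measurable.

**Proof of Lemma 3.1:** The set $P_\nu$ is the union of the relatively closed sets $\{\mu\in\mathbb M:\mu\ge\nu/n\}$, so it is relatively Borel. It contains $\frac12\mathbb M+\frac12\nu$, so by Lemma 2.2 it is not shy.

By Fact 2, there is a strictly positive $g\in D$ with $\nu(\{g\})=0$. Note that $\delta_g\in\mathbb M$. Suppose that $\mu$ and $\mu'=\mu+s(\nu-\delta_g)$ both belong to $\mathbb M$, with $s>0$. For every Borel set $A$,

$$
\mu'(A)\ge\mu'(A\setminus\{g\})\ge s\,\nu(A\setminus\{g\})=s\,\nu(A).
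$$

Hence $\mu'\in P_\nu$. Each line with direction $\nu-\delta_g$ therefore contains at most one point of $\mathbb M\setminus P_\nu$, and Lemma 2.1 applies. ∎

**Proof of Theorem 3.1:** In each case we find a $\nu\in\mathbb M$ such that every $\mu\in P_\nu$ has the stated property. Then $\mathrm{err}(\theta)\subset\mathbb M\setminus P_\nu$, and all of the conclusions follow from Lemma 3.1.

*Part (a).* Let $p=d\theta/d\lambda$. By Fact 3, choose strictly positive $f_n\in D$ with $\|f_n-p\|_1\le2^{-n}$. Put

$$
w_n=\frac1{n(n+1)},\qquad \nu=\sum_{n\ge1}w_n\delta_{f_n}\in\mathbb M.
$$

Let $\mu\ge a\nu$ with $a>0$. Since $\int m_\mu\,d\lambda^t=1$ and $\theta^t\ll\lambda^t$, almost surely $m_\mu(h^t)<\infty$ for all $t$. Also, $0<p(h^t)<\infty$ almost surely.

1. *The denominator of (1).* Replacing one factor at a time gives
$$
\int|f_t(h^t)-p(h^t)|\,d\lambda^t\le t\,\|f_t-p\|_1\le t2^{-t}.
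$$
On the event $\{f_t(h^t)<p(h^t)/2\}$, we have $p(h^t)\le2|f_t(h^t)-p(h^t)|$. This event therefore has $\theta^t$-probability at most $2t2^{-t}$. By the Borel–Cantelli lemma, almost surely for all large $t$,
$$
m_\mu(h^t)\ge a\,w_t\,f_t(h^t)\ge\tfrac12\,a\,w_t\,p(h^t).\tag{2}
$$

2. *The numerator of (1).* Fix a continuous $\varphi:X\to[0,1]$ and $\delta>0$. Write $\theta(\varphi)=\int\varphi\,d\theta$, and define
$$
A=\{f\in D:\theta_f(\varphi)\ge\theta(\varphi)+2\delta\},\qquad
E_t=\Big\{h^t:\frac1t\sum_{i\le t}\varphi(x_i)\le\theta(\varphi)+\delta\Big\}.
$$
Hoeffding's (1963) inequality says that an average of $t$ i.i.d. $[0,1]$-valued variables falls at least $\delta$ below its mean with probability at most $e^{-2\delta^2t}$. Thus $\theta_f^t(E_t)\le e^{-2\delta^2t}$ for $f\in A$. Put
$$
R_t=\frac{1_{E_t}(h^t)}{p(h^t)}\int_Af(h^t)\,d\mu(f).
$$
By Tonelli's theorem,
$$
\int R_t\,d\theta^t\le\int_A\theta_f^t(E_t)\,d\mu(f)\le e^{-2\delta^2t}.
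$$
So $\sum_tR_t/w_t$ has finite expectation, and $R_t/w_t\to0$ almost surely.

3. *Conclusion.* By the strong law of large numbers, almost surely $h^t\in E_t$ for all large $t$. Together with (2), this gives, almost surely for all large $t$,
$$
\mu(A\mid h^t)\le\frac{2R_t}{a\,w_t}\longrightarrow0.
$$
The complement in $D$ of a basic weak\* neighborhood of $\theta$ is a finite union of sets like $A$, using both $\varphi$ and $1-\varphi$. Since $\theta$ has a countable neighborhood base, $\mu(\cdot\mid h^t)\to\delta_\theta$ almost surely.

*Part (b).* By inner regularity, there is a compact $K$ with $\lambda(K)=0<\theta(K)$. By Fact 1 and Urysohn's lemma, there are continuous $u_n\ge0$ with $u_n=1$ on $K$ and $\int u_n\,d\lambda\le2^{-n}$. These integrals are positive because $\lambda$ has full support. With $g\in D$ strictly positive, put

$$
f_n=\frac g2+\frac{u_n}{2\int u_n\,d\lambda},\qquad \nu=\sum_{n\ge1}2^{-n}\delta_{f_n}\in\mathbb M.
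$$

Then $f_n\ge g/2$ everywhere, and $f_n\ge2^{n-1}$ on $K$. If $x_j\in K$ for some $j\le t$, and $\mu\ge a\nu$, then

$$
m_\mu(h^t)\ge a\sum_{n\ge1}2^{-n}\,2^{n-1}\prod_{i\le t,\ i\ne j}\frac{g(x_i)}2=\infty.
$$

Almost surely, some observation falls in $K$. ∎

**Proof of Theorem 4.1:** Choose $n_1<n_2<\cdots$ with $r_n\le6^{-k}$ for all $n\ge n_k$. The set

$$
F_k=B(0,k)\cap\bigcup_{n_k\le n<n_{k+1}}C_n
$$

is approximately flat, so $F_k\subset W_k+B(0,6^{-k})$ for some finite dimensional subspace $W_k$. If $y\in S$, then for infinitely many $k$, the point $y$ is within $6^{-k}$ of a point of some $C_n$ with $n_k\le n<n_{k+1}$. Once $k\ge\|y\|+1$, that point belongs to $F_k$. Hence

$$
y\in S\quad\Longrightarrow\quad d(y,W_k)<2\cdot6^{-k}\text{ for infinitely many }k.\tag{3}
$$

Inductively choose a unit vector $v_k$ at distance $1$ from the finite dimensional space $V_k=W_k+\mathrm{span}\{v_1,\dots,v_{k-1}\}$. (Take any vector outside $V_k$, subtract a nearest point of $V_k$, and normalize.) Put $v=\sum_{k\ge1}3^{-k}v_k$. Then

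$$
d(v,W_k)\ge d(v,V_k)\ge3^{-k}-\sum_{j>k}3^{-j}=\tfrac12\,3^{-k}.
$$

Fix $x\in\mathfrak X$, and let $I_k=\{s\in\mathbb R:d(x+sv,W_k)<2\cdot6^{-k}\}$. If $s,s'\in I_k$, then $|s-s'|\,d(v,W_k)<4\cdot6^{-k}$. So $I_k$ has length at most $8\cdot2^{-k}$. By the Borel–Cantelli lemma, almost every $s$ lies in only finitely many $I_k$. By (3), $x+sv\notin S$ for all such $s$.

Finally, $S$ is a $G_\delta$, so Lemma 2.1 applies with $C=\mathfrak X$, $a=0$, and $b=v$. ∎
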